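Claude

*Autonomous unpublished manuscript*

**Summary:** Thrall's two theorems on minimizing a weighted sum of decreasing, strictly convex functions (his type A) over a simplex are derived from one inequality between areas. The statements about the second derivative of the minimum are proved under the regularity his proof uses tacitly, and are amended where weighted initial slopes coincide.

# THRALL'S MINIMIZATION THEOREMS BY A COMPARISON OF AREAS

## §1. Introduction.

R. M. Thrall (*Some Results in Nonlinear Programming, Part II*, RAND RM-935, extending RM-909) finds the unique minimizing vector of a separable convex function on a simplex. He then describes two derivatives of the minimum as the simplex grows. In this note a single inequality, (7) below, gives the minimizing vector, its uniqueness, and the minimum already written as the integral of its derivative. No compactness argument, optimality condition, search among faces, matching of pieces or envelope argument is needed.

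The customary treatment is by multipliers; see H. Luss and S. K. Gupta (*Oper. Res.* 23, 1975) and the survey of M. Patriksson (*European J. Oper. Res.* 185, 2008). Its shortest form known to me follows H. Everett (*Oper. Res.* 11, 1963). One minimizes the Lagrangian term by term, and then traps the difference quotients of the minimum between two multipliers.

The work closest to this note is that of K. C. Cheung, J. Dhaene, Y. Rong and S. C. P. Yam (*J. Comput. Appl. Math.* 336, 2018). They write each convex term as the stop-loss transform of a random variable and apply the theory of comonotonicity. Inequality (7) is a deterministic form of the comonotonic stop-loss bound, an idea found in I. Meilijson and A. Nádas (*J. Appl. Probab.* 16, 1979) and F. Jamshidian (*J. Finance* 44, 1989). The addition of reciprocal second derivatives in (9) is also classical; compare R. Wilson (*Econometrica* 36, 1968).

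The contribution here is to strip that approach to plane areas and carry it through both of Thrall's theorems, quoting only calculus. The proof is much shorter than Thrall's and needs none of the probabilistic theory. The gain over Everett's method is modest: two arguments become one, at the price of computing an area in two ways. Measured by length alone, the proof matches that method rather than beating it.

## §2. Notation and an Area Formula.

For $x_0>0$ let $\Gamma(x_0)$ be the set of vectors $x=(x_1,\dots,x_n)$ with nonnegative components whose sum is $x_0$. Write $a^+=\max(a,0)$. Then

$$\sum a_j^+\ \ge\ \Big(\sum a_j\Big)^+, \tag{1}$$

and the inequality is strict exactly when some $a_j$ is positive and another is negative.

Let $-\infty\le\rho<0$. A *profile starting at* $\rho$ is a continuous function $r(w)$, $w<0$, which vanishes for $w\le\rho$ and increases strictly from $0$ to $\infty$ on $(\rho,0)$. We put $r(-\infty)=0$. The *inverse* of $r$ is the continuous increasing map $m$ of $(0,\infty)$ onto $(\rho,0)$ with $r(m(u))=u$. A finite sum of profiles is a profile, starting at the least of their starting points.

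For $t\ge0$ we have

$$-\int_t^\infty m(u)\,du=\int_{-\infty}^0\big(r(w)-t\big)^+dw . \tag{2}$$

Indeed, in the quadrant $u>t$, $w<0$, the conditions $m(u)<w$ and $u<r(w)$ define the same region, and each side of (2) is its area.

## §3. Functions of Type A.

A continuous function $q(t)$, $t\ge0$, is of *type A* if it decreases from $q(0)=1$ to the limit $0$ at infinity and has $q''(t)>0$ for $t>0$. Its derivative is then continuous, strictly increasing and negative for $t>0$. The derivative tends to $0$ at infinity, since $q$ is bounded below.

Fix functions $q_1,\dots,q_n$ of type A and positive numbers $p_1,\dots,p_n$ with sum $1$. Put $\rho_j=p_jq_j'(0+)$, allowing the value $-\infty$, and number the terms so that $\rho_1\ge\dots\ge\rho_n$. Then $p_jq_j'$ is the inverse of a profile $r_j$ starting at $\rho_j$. (Our $r_j(w)$ is Thrall's $r_j(w/p_j)$, extended by zero.) By (2),

$$p_jq_j(t)=\int_{-\infty}^0\big(r_j(w)-t\big)^+dw\qquad(t\ge0). \tag{3}$$

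## §4. The Minimization Problem.

The function to be minimized on $\Gamma(x_0)$ is

$$f(x)=\sum_{j=1}^n p_jq_j(x_j). \tag{4}$$

Let $\mu$ be the inverse of the profile $R=r_1+\dots+r_n$, which starts at $\rho_n$, and set

$$\bar x_j=r_j(\mu(x_0)),\qquad y_j=R(\rho_j),\qquad y_0=\infty . \tag{5}$$

Then $\bar x\in\Gamma(x_0)$, $\ 0=y_n\le\dots\le y_1<y_0$, and

$$\bar x_j>0\iff\mu(x_0)>\rho_j\iff x_0>y_j . \tag{6}$$

For every $x\in\Gamma(x_0)$, applying (3), (1) and (2) in turn gives

$$f(x)=\int_{-\infty}^0\sum_j\big(r_j(w)-x_j\big)^+dw\ \ge\ \int_{-\infty}^0\big(R(w)-x_0\big)^+dw=-\int_{x_0}^\infty\mu(u)\,du . \tag{7}$$

If $x=\bar x$, the numbers $r_j(w)-x_j$ are all $\le0$ for $w\le\mu(x_0)$ and all $\ge0$ for $w\ge\mu(x_0)$, so equality holds. If $x\ne\bar x$, then at $w=\mu(x_0)$ these numbers have sum zero and are not all zero. Thus (1) is strict at that point. The integrands are continuous and the integrals finite, so (7) is strict too. Together with (6), this proves Thrall's first theorem.

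**Theorem 1.** *Let $q_1,\dots,q_n$ be of type A, let the $p_j$ be positive with sum $1$, and let $x_0>0$. Then $\bar x$ is the one and only minimizing vector of $f$ on $\Gamma(x_0)$. If $h$ is the index with $y_h<x_0\le y_{h-1}$, then $\bar x_j=0$ for $j<h$ and $\bar x_j=r_j(\mu(x_0))>0$ for $j\ge h$, and $\mu(x_0)$ is the unique root of $\sum_{j\ge h}r_j(w)=x_0$. The minimum is*

$$g(x_0)=\sum_{j<h}p_j+\sum_{j\ge h}p_jq_j(\bar x_j)=-\int_{x_0}^\infty\mu(u)\,du . \tag{8}$$

In proving his second theorem, Thrall treats each $q_j''$ as continuous, takes $q_j''(0+)$ to be positive or infinite, and lets the terms enter one at a time. We state the first two assumptions where they are used and drop the third. To this end let $J_h=\{j:\rho_j=\rho_h\}=\{j:y_j=y_h\}$. When the $\rho_j$ are distinct, $J_h=\{h\}$.

**Theorem 2.** *Under the hypotheses of Theorem 1:*

*(a) $g$ is strictly decreasing and continuously differentiable for $x_0>0$, with $g'=\mu$ and $g'(0+)=\rho_n$.*

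*Suppose also that each $q_j''$ is continuous for $t>0$. Then:*

*(b) $g''$ exists and is continuous and positive at every $x_0>0$ other than $y_1,\dots,y_{n-1}$.*

*(c) At a point $y_h>0$, $g''$ exists and is continuous if and only if $q_j''(0+)=\infty$ for all $j\in J_h$. Its left limit there always exists and is finite and positive. The same holds for its right limit if $q_j''(0+)$ exists in $(0,\infty]$ for all $j\in J_h$.*

*(d) If $J_n=\{n\}$, then $g''(0+)$ exists if and only if $q_n''(0+)$ does. For arbitrary $J_n$, if the limits $q_j''(0+)$, $j\in J_n$, exist in $(0,\infty]$, then so does $g''(0+)$, and it is finite if and only if at least one of them is.*

Part (a) is read off from (8), since $\mu$ is continuous and negative and $\mu(0+)=\rho_n$.

If $x_0$ is none of the $y_j$, then near $\mu(x_0)$ the function $r_j$ is zero when $y_j>x_0$ and is the inverse of $p_jq_j'$ when $y_j<x_0$. The rule for differentiating an inverse, applied to these $r_j$ and then to $g'=R^{-1}$, gives

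$$\frac1{g''(x_0)}=\sum_{j:\ y_j<x_0}T_j(x_0),\qquad T_j(x_0)=\frac1{p_j\,q_j''(\bar x_j)} . \tag{9}$$

The term $T_n$ is always present, and each $T_j$ is positive and continuous for $x_0>y_j$. This proves (b).

As $x_0\downarrow y_j$, the component $\bar x_j$ decreases continuously and strictly to $0$. Hence $T_j$ has the same limiting behavior there as $1/(p_jq_j''(t))$ has for $t\downarrow0$.

At $y_h>0$, the sum of the terms with $y_j<y_h$ has a finite positive limit, the same from both sides. The other terms present nearby are those with $j\in J_h$, and they occur only on the right. This gives the assertions of (c) about one-sided limits. Since the added terms are positive, the two limits agree exactly when each added term tends to $0$, that is, when $q_j''(0+)=\infty$ for all $j\in J_h$. In that case the mean value theorem, applied to the continuous function $g'$, shows that $g''(y_h)$ exists and equals the common limit. This proves (c).

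For small $x_0$ only the terms with $j\in J_n$ occur in (9). If $J_n=\{n\}$, the formula reads $g''(x_0)=p_nq_n''(x_0)$. Letting $x_0\downarrow0$ gives both parts of (d), and the proof is complete.

By (2) and (3) with $t=0$, we have $-\int_0^\infty\mu=\sum p_j=1$. Thus (8) shows that $g(0+)=1$ and that $g$ tends to $0$ at infinity. With $g(0)=1$, Thrall's corollary follows.

**Corollary 1.** *If each $q_j$ is of type A, with $q_j''$ continuous for $t>0$ and $q_j''(0+)=\infty$, then $g$ has these same properties.*

## §5. Functions of Type B.

Thrall's type B weakens the condition on $q''$. For $t>0$, the derivative $q'$ is still continuous, while $q''$ is continuous and positive except at finitely many points, where it has finite positive one-sided limits. Such a $q'$ is still strictly increasing, so the proofs of Theorem 1 and Theorem 2(a) apply unchanged.

Formula (9), and with it the continuity and positivity of $g''$, holds except at the $y_j$ and at those $x_0$ for which some $\bar x_j$ is an exceptional point of $q_j$. These values are finite in number, because $\bar x_j$ increases strictly once it is positive. If each $q_j''(0+)$ exists in $(0,\infty]$, then (9) gives finite positive one-sided limits for $g''$ at every such $x_0>0$.

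## §6. The Degenerate Cases.

The qualifications in Theorem 2 cannot simply be omitted. For $n=1$ we have $g=q_1$, so (b) requires continuity of $q_1''$. For the others, consider

$$\alpha(t)=(1+t/2)e^{-t},\qquad \beta(t)=e^{-t/2},\qquad \gamma(t)=(1+\sqrt t)\,e^{-\sqrt t}. \tag{10}$$

All three are of type A with initial slope $-\tfrac12$. As $t\downarrow0$ their second derivatives tend to $0$, $\tfrac14$ and $\infty$ respectively. Formula (9) yields the following.

(i) For $(q_1,q_2)=(\alpha,\beta)$ and $p=(\tfrac13,\tfrac23)$, we have $g''(y_1+)=0$. So the right limit in (c) need not be positive when $q_j''(0+)=0$.

(ii) For $(q_1,q_2,q_3)=(\gamma,\beta,\beta)$ and $p=(\tfrac14,\tfrac14,\tfrac12)$, the function $g''$ jumps at $y_1=y_2$, although $q_1''(0+)=\infty$. So (c) must involve all of $J_h$.

(iii) For $(q_1,q_2)=(\beta,\gamma)$ and $p=(\tfrac12,\tfrac12)$, we have $g''(0+)=\tfrac18$, although $q_2''$ has no finite limit at $0$. So when $\rho_{n-1}=\rho_n$, the behavior in (d) is not decided by $q_n$ alone.
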